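# ASYMPTOTICALLY EFFICIENT ADAPTIVE STRATEGIES IN GENERAL-SUM REPEATED GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a repeated general-sum game with random, publicly observed rewards. DM1 does not know the game and commits to a strategy. DM2 knows both the game and that strategy, and maximizes his own total reward. For a finite parameter set we determine the exact coefficient of $\log n$ in the loss of DM1 relative to complete information. It has two sources: an information rent which must be paid to DM2, and the cost of verifying what he reports. A lower bound is proved first, and a strategy which attains it for all parameters is then constructed. When the reward distributions are entirely unknown, we reduce the general-sum problem to the zero-sum one and obtain polylogarithmic loss.

## 1 Introduction

This paper extends to general-sum games the asymptotic theory which Shimkin and Shwartz [16] developed for zero-sum games with incomplete information on one side. We begin with the model.

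Two decision makers, DM1 and DM2, play a game $G(\theta)$, $\theta\in\Theta$, for a known number $n$ of stages. Their action sets $\mathcal I$ and $\mathcal J$ are finite, each with at least two elements. At stage $t$ they move simultaneously and thereby select a *cell* $e_t=(i_t,j_t)\in\mathcal E=\mathcal I\times\mathcal J$. A pair of rewards $z_t=(z_t^1,z_t^2)\in[0,1]^2$ is drawn from a distribution $p_{\theta,e_t}$, and both observe $(e_t,z_t)$. The mean rewards are $A^1_\theta(e)$ and $A^2_\theta(e)$. A function $F$ on cells is extended linearly to weight vectors, so that $F(\eta)=\sum_e\eta_eF(e)$ and $F(x,y)=\sum_{i,j}x_iy_jF(i,j)$.

DM1 chooses a strategy $\sigma$ without knowing $\theta$. DM2 knows $\theta$ and $\sigma$ and plays a *best reply*, namely a strategy which maximizes $E\sum_t z_t^2$. Define the security level of DM2, his one-stage *surplus*, and the *commitment value* of DM1 by

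$$v(\theta)=\max_{y\in\mathcal P(\mathcal J)}\min_i A^2_\theta(i,y),\qquad u_\theta(e)=A^2_\theta(e)-v(\theta),$$

$$s(\theta)=\max\{A^1_\theta(\mu):\ \mu\in\mathcal P(\mathcal E),\ u_\theta(\mu)\ge0\},\tag{1.1}$$

where $\mathcal P$ denotes the set of probability vectors. Since DM2 can secure $v(\theta)$, DM1 cannot obtain more than $ns(\theta)$. If he knew $\theta$, and some cell had positive surplus, he could obtain $ns(\theta)-O(1)$; see [8], [20]. We therefore define the *relative loss* of DM1 and the *rent* of DM2 by

$$L_n^\sigma(\theta)=\max_{\tau\text{ a best reply}}E_\theta^{\sigma,\tau}\Big(ns(\theta)-\sum_{t=1}^n z_t^1\Big),\qquad R_n^\sigma(\theta)=\max_\tau E_\theta^{\sigma,\tau}\sum_{t=1}^n u_\theta(e_t)\ \ge0 .$$

In a zero-sum game both equal the worst-case relative loss of [16], now often called Nash regret.

Following Lai and Robbins [11] and Agrawal, Teneketzis and Anantharam [1], the paper [16] found the optimal coefficient of $\log n$ for finite families of zero-sum games. For an entirely unknown zero-sum game, polylogarithmic loss was obtained in [12] for the $2\times2$ case and by Zhang [19] in general.

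Much less is known when the opponent has interests of his own. If his rewards are not observed, a linear loss can be unavoidable [2], [3]. Positive results then assume that he is impatient [10], or optimize against a prior [4]. With observed rewards there are folk theorems with learning [6], [18], which give a vanishing average loss, and a rate of order $n^{2/3}$ for learning a bargaining solution in self-play [17]. We know of no logarithmic theory for a patient, informed and self-interested opponent.

We prove two main results.

* **Finite families** (Theorems 3.1 and 5.1). The optimal loss is $(\kappa(\theta)+o(1))\log n$ for all $\theta$ simultaneously, where $\kappa(\theta)$ is the value of an explicit linear program. Apart from one corner case, which the program also covers,
$$\kappa(\theta)=\lambda(\theta)\,b(\theta)+a(\theta).$$
Here $b(\theta)$ is a constant of the type found in [16], $\lambda(\theta)$ is the multiplier of the constraint in (1.1), and $a(\theta)$ is a verification cost which vanishes in zero-sum games.

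* **Unknown games** (Theorem 6.1). Suppose that nothing is known about the distributions. Any rate of loss that is attainable in zero-sum games is then attainable, up to an arbitrarily slowly growing factor, in every general-sum game which has a cell of positive surplus. In particular the loss is polylogarithmic.

The second result may be unexpected. The level $v(\theta)$ usually depends on cells which DM1 does not wish to play. Sampling these $m$ times and conceding the estimation error to DM2 costs about $m+n/\sqrt m$, which is at least $n^{2/3}$. We avoid this by collecting a deposit from DM2 before the sample is drawn, and then paying him according to an almost unbiased estimate. Deposits and ex post signals are familiar devices in contract theory [5], [13]. Here there are no transfers, the signals must be bought, and DM2 can refuse to cooperate at any stage.

Section 2 states the assumptions for finite families, and Section 3 proves the lower bound. Section 4 develops the components of the optimal strategy, which is assembled in Section 5. Section 6 treats unknown games.

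## 2 Assumptions and Further Notation

The following assumptions are in force in Sections 2–5.

**Assumption A1:** $\Theta$ and the set of possible rewards are finite. For each cell $e$ the distributions $p_{\theta,e}$, $\theta\in\Theta$, have the same support. Distinct parameters have different distributions in at least one cell.

**Assumption A2:** For each $\theta$, the maximizer $y_\theta$ in the definition of $v(\theta)$ is unique.

**Assumption A3:** Each $u_\theta$ takes both positive and negative values. If a cell with positive surplus maximizes $A^1_\theta$, then it is the only maximizer.

A2 and A3 hold for almost every pair of mean matrices.

By linear programming duality there are numbers $\lambda\ge0$ such that $A^1_\theta+\lambda u_\theta\le s(\theta)$ in every cell. Let $\lambda(\theta)$ be the largest of them, and define the *waste* of a cell by

$$d_\theta(e)=s(\theta)-A^1_\theta(e)-\lambda(\theta)u_\theta(e)\ \ge0 .$$

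For any strategies, let $N(e)$ be the expected number of visits to $e$. Then

$$E_\theta\Big(ns(\theta)-\sum_t z^1_t\Big)=\lambda(\theta)\,u_\theta(N)+d_\theta(N).\tag{2.1}$$

Under a best reply $u_\theta(N)$ is the rent. Writing $\Theta_+=\{\theta:\lambda(\theta)>0\}$, we get

$$R_n^\sigma(\theta)\le L_n^\sigma(\theta)/\lambda(\theta),\qquad\theta\in\Theta_+ .\tag{2.2}$$

Since $\lambda(\theta)$ is maximal, some cell $e^+$ has $d_\theta(e^+)=0<u_\theta(e^+)$. Let $\mu_\theta$ be a solution of (1.1) with maximal support, let $Z(\theta)$ be that support, and let $e^-$ minimize $u_\theta$ over $Z(\theta)$. A feasible $\mu$ solves (1.1) exactly when $d_\theta(\mu)=\lambda(\theta)u_\theta(\mu)=0$. Hence there are three kinds of parameters.

* *Slack:* $\lambda(\theta)=0$. By A3, $Z(\theta)=\{e^+\}$.
* *Mixed:* $\lambda(\theta)>0$ and $u_\theta(e^-)<0$. Then $Z(\theta)=\{d_\theta=0\}$.
* *Corner:* $\lambda(\theta)>0$ and $u_\theta(e^-)=0$. Then $Z(\theta)=\{d_\theta=u_\theta=0\}$, and every cell with negative surplus has positive waste.

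We write $I_{\theta,\theta'}(e)$ for the Kullback–Leibler divergence of $p_{\theta,e}$ from $p_{\theta',e}$. For a specified set of stages, $\Lambda(\theta,\theta')$ is the sum over these stages of $\log(p_{\theta,e_t}(z_t)/p_{\theta',e_t}(z_t))$. Under $\theta'$ the process $e^{\Lambda(\theta,\theta')}$ is a martingale with mean one, so

$$P_{\theta'}\{\Lambda(\theta,\theta')\text{ ever reaches }x\}\le e^{-x}.\tag{2.3}$$

Two parameters *agree* on a set of cells if their distributions coincide there. Throughout, $\ell=\log n$ and $n$ is large. The letters $c$ and $C$ denote positive constants which depend only on the model and may change from line to line.

## 3 A Lower Bound on the Loss

Strategies may depend on the horizon, so $\sigma$ now stands for a sequence $(\sigma_n)$. As in [11] and [16], we exclude strategies which fail badly for some parameter.

**Definition 3.1** *$\sigma$ is* uniformly good *if $L_n^\sigma(\theta)=o(n^\alpha)$ for all $\theta\in\Theta$ and $\alpha>0$.*

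Two sets of alternatives are attached to $\theta$:

$$B(\theta)=\{\theta'\in\Theta_+:\ v(\theta')<v(\theta)\},$$

$$D(\theta)=\{\theta'\in\Theta_+:\ \theta'\text{ agrees with }\theta\text{ on }Z(\theta),\ \ \min_{Z(\theta)}u_{\theta'}\ge0,\ \ \max_{Z(\theta)}u_{\theta'}>0\}.$$

Let $H(\theta)$ be the set of $\eta\in\mathbb R_+^{\mathcal E}$ with $I_{\theta,\theta'}(\eta)\ge1$ for all $\theta'\in D(\theta)$. Define

$$b(\theta)=\min\{u_\theta(\xi,y_\theta):\ \xi\in\mathbb R_+^{\mathcal I},\ \ I_{\theta,\theta'}(\xi,y_\theta)\ge1\ \ \forall\,\theta'\in B(\theta)\},\tag{3.1}$$

$$\kappa(\theta)=\min_{\eta\in H(\theta)}\big\{d_\theta(\eta)+\lambda(\theta)\max\{b(\theta),u_\theta(\eta)\}\big\}.\tag{3.2}$$

The set $H(\theta)$ is nonempty by A1. The program (3.1) is feasible because for each $\theta'\in B(\theta)$ some row $i$ has $A^2_{\theta'}(i,y_\theta)\le v(\theta')<A^2_\theta(i,y_\theta)$. Both programs are linear and bounded below by zero, so the minima are attained.

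For mixed $\theta$, adding weight to $e^-$ lowers $u_\theta(\eta)$ without waste. Thus

$$\kappa(\theta)=\lambda(\theta)b(\theta)+a(\theta),\quad\text{where } a(\theta)=\min_{H(\theta)}d_\theta,\qquad\text{for slack or mixed }\theta.\tag{3.3}$$

**Theorem 3.1** *For every uniformly good $\sigma$ and every $\theta\in\Theta$,*
$$\liminf_{n\to\infty}\frac{L_n^\sigma(\theta)}{\log n}\ge\kappa(\theta).$$

**Proof:** The first step adapts the stopping argument of [16, Lemma 3.1].

**Lemma 3.1** *Let $\theta'\in\Theta_+$. Let $\tau_n$ be strategies of DM2, with mixed actions $y_t$, and let $N_n$ be the expected visits under $(\theta,\sigma_n,\tau_n)$. Put $W_t=\sum_{k\le t}u_{\theta'}(i_k,y_k)$. Suppose that for each $\alpha\in(0,1/2)$ the event*
$$F_n=\{\min_tW_t\ge-n^\alpha,\ \ W_n\ge n^{1-\alpha}\}$$
*satisfies $P_\theta(F_n)\to1$. Then $\liminf I_{\theta,\theta'}(N_n)/\log n\ge1$.*

**Proof:** Under $\theta'$, let DM2 follow $\tau_n$ until $W_t<-n^\alpha$, and then play $y_{\theta'}$. Since $u_{\theta'}(i,y_{\theta'})\ge0$ for all $i$,
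$$R^\sigma_n(\theta')\ge n^{1-\alpha}P_{\theta'}(F_n)-n^\alpha-1 .$$
By (2.2) it follows that $P_{\theta'}(F_n)=O(n^{2\alpha-1})$. The divergence between the laws of play under $(\theta,\sigma_n,\tau_n)$ and $(\theta',\sigma_n,\tau_n)$ equals $I_{\theta,\theta'}(N_n)$. By data processing it is at least
$$P_\theta(F_n)\log\frac1{P_{\theta'}(F_n)}-\log2\ \ge\ (1-2\alpha-o(1))\log n .$$
Let $\alpha\to0$. □

We work along a subsequence on which $L_n^\sigma(\theta)/\log n$ has a finite limit, and pass to further subsequences freely.

*The rent.* Suppose that $\theta\in\Theta_+$. Let DM2 play $y_\theta$ at every stage, and let $M_n(i)$ be the expected number of uses of row $i$. Then $u_\theta(M_n,y_\theta)\le R^\sigma_n(\theta)=O(\log n)$. Let $\mathcal I_0=\{i:u_\theta(i,y_\theta)=0\}$. For $i\notin\mathcal I_0$ we may assume that $M_n(i)/\log n$ has a finite limit $\xi_i$.

Consider $\theta'\in B(\theta)$ such that $I_{\theta,\theta'}(i,y_\theta)=0$ on $\mathcal I_0$. For these rows $u_{\theta'}(i,y_\theta)=v(\theta)-v(\theta')>0$. By Markov's inequality the other rows are used at most $n^\alpha$ times, with probability tending to one. Lemma 3.1 therefore gives $\sum_{i\notin\mathcal I_0}\xi_iI_{\theta,\theta'}(i,y_\theta)\ge1$. The remaining constraints in (3.1) can be met at no cost by taking $\xi_i$ large on $\mathcal I_0$. Hence

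$$\liminf R^\sigma_n(\theta)/\log n\ge b(\theta),\qquad\theta\in\Theta_+.\tag{3.4}$$

*The verification.* Now let $\theta$ be arbitrary, and let $\tau_n$ be a pure best reply under $\theta$, with expected visits $N_n$. We have $N_n(e)=O(\log n)$ for $e\notin Z(\theta)$. For cells with positive waste this follows from (2.1). The only other cells outside $Z(\theta)$ occur in the corner case, and have positive surplus. For them it follows from $u_\theta(N_n)=O(\log n)$, since all cells with negative surplus then have positive waste. Let $\eta_e=\lim N_n(e)/\log n$ outside $Z(\theta)$, and $\eta_e=0$ on $Z(\theta)$.

We claim that $\eta\in H(\theta)$. Fix $\theta'\in D(\theta)$. On $Z(\theta)$ the function $u_{\theta'}$ is nonnegative and differs from $u_\theta$ by a constant. If it is strictly positive there, Markov's inequality verifies the hypothesis of Lemma 3.1.

Otherwise $\theta$ is mixed, and the zeros of $u_{\theta'}$ in $Z(\theta)$ form the set $Z^-$ on which $u_\theta$ equals its minimum $-\delta<0$. Consider a time at which $k$ stages remain. Under a best reply the conditional expected future surplus is nonnegative. So the conditional expected number of future stages outside $Z^-$ is at least $\delta k/2$. With conditional probability at least $\delta/4$ there are then at least $\delta k/4$ such stages, and at least $\delta k/8$ of them precede the last $\lfloor\delta k/8\rfloor$ stages.

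Apply this successively with $k_0=n$ and $k_{r+1}=\lfloor\delta k_r/8\rfloor$, for $r<K=\lfloor\sqrt{\log n}\rfloor$. With probability at least $1-(1-\delta/4)^K$, at least $k_K=n^{1-o(1)}$ stages lie outside $Z^-$. The expected number outside $Z(\theta)$ is $O(\log n)$, so the hypothesis of Lemma 3.1 holds in this case too. Since $I_{\theta,\theta'}$ vanishes on $Z(\theta)$, the lemma proves the claim.

By (2.1) and (3.4), the limit of $L^\sigma_n(\theta)/\log n$ is at least $d_\theta(\eta)+\lambda(\theta)b(\theta)$. In view of (3.3) this settles the slack and mixed cases. In the corner case $u_\theta$ vanishes on $Z(\theta)$, so $R^\sigma_n(\theta)/\log n\to u_\theta(\eta)$. The limit is then at least the objective of (3.2) at $\eta$. □

The proof applies to any choice of pure best replies. The bound therefore remains valid if DM2 breaks ties in favor of DM1.

**Definition 3.2** *$\sigma$ is* asymptotically optimal *if $L_n^\sigma(\theta)/\log n\to\kappa(\theta)$ for every $\theta\in\Theta$.*

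**Discussion:** DM2 can always refuse to cooperate and play $y_\theta$. An uninformed DM1 cannot then hold him exactly to his security level. This gives DM2 a rent of $b(\theta)\log n$, and each unit of rent costs DM1 $\lambda(\theta)$.

Under another parameter, DM2 can also pretend that the parameter is $\theta$. A test of modest power deters him if he has something to lose. That is so if his own parameter is slack, or if efficient play under $\theta$ can begin with a long run which is costly to him. The set $D(\theta)$ contains the pretenders who have something to gain and nothing to lose. They must be excluded with error probability about $1/n$, which costs $a(\theta)\log n$.

For zero-sum families $\lambda=1$ and $d_\theta=0$, so $\kappa=b$ is the constant of [16]. For families with identical interests $\Theta_+$ is empty and $\kappa=0$.

Both terms appear in the following prisoner's dilemma, written without rescaling to $[0,1]$:
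$$A^1_\theta=\begin{pmatrix}3&0\\4&1\end{pmatrix},\qquad A^2_\theta=\begin{pmatrix}3&4\\0&1\end{pmatrix}.$$
Here $v=1$, $s=11/3$, $\lambda=1/3$, and $Z(\theta)$ is the first column. Let $\theta'$ differ from $\theta$ only in cell $(2,2)$, and $\theta''$ only in cell $(1,2)$. In each case the mean of DM2 in that cell becomes $-1$, and the mean of DM1 is unchanged. Then $v(\theta')=0$, $v(\theta'')=3/5$, $B(\theta)=\{\theta',\theta''\}$ and $D(\theta)=\{\theta'\}$. Consequently
$$\kappa(\theta)=\frac1{I_{\theta,\theta''}(1,2)}+\frac{8}{3\,I_{\theta,\theta'}(2,2)} .$$

## 4 Optimal Strategies: Preliminary Results

### 4.1 Discussion and Results

Our strategies are built on *scripts*. At each stage a script either prescribes a cell, as a deterministic function of the public past, or halts. DM1 plays his part of the prescribed cell until the script halts or DM2 fails to play his part. He then uses a *threat* for the remaining stages.

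The threat must hold the rent down to $b(\theta)\log n$. It must also concede less if some alternatives have already been partly excluded. We describe the evidence still required by a function $h:\Theta\to[0,\ell]$ which vanishes outside $\Theta_+$. Write $\bar h(\theta)=\max_{B(\theta)}h$, with $\bar h(\theta)=0$ if $B(\theta)$ is empty. Let $m=\lceil\ell^{3/2}\rceil$.

**Proposition 4.1** *For every such $h$ and every $k\le n$ there is a $k$-stage strategy $\pi=\pi(k,h)$ such that, for all $\theta$,*
$$R_k^\pi(\theta)\le b(\theta)\bar h(\theta)+C\ell^{3/4}+Ck\,e^{-h(\theta)}/\ell .$$
*If $k\le2m$, then $R_k^\pi(\theta)\le C\ell^{3/4}$.*

The construction uses two ideas of [15], [16]. Probing is superimposed on a strategy which exploits departures from $y_\theta$, and estimates are biased according to value.

We also need a way to test a claim about the parameter. The test must continue until the claim is confirmed, since rejecting a true claim is expensive. A false claimant should therefore not profit from a long test.

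An *examination* is a script made of cycles. Each cycle prescribes every cell once. It then prescribes $K$ times a cell which minimizes $u_{\hat\theta}$, where $\hat\theta$ is a maximum likelihood estimate from the earlier cycles of this examination. Ties are broken by a fixed rule. Using A3, we fix $K$ so that $|\mathcal E|+K\min_e u_\theta(e)<0$ for all $\theta$.

**Proposition 4.2** *Let $\theta$ be the true parameter, and suppose that an examination is obeyed.*

(i) *The surplus accumulated up to any stopping time has expectation at most $C$.*

(ii) *For $x\ge0$, let $T_x$ be the number of stages until a cycle ends with $\Lambda(\theta,\theta')\ge x$ for all $\theta'\ne\theta$, where $\Lambda$ is computed within the examination. Then $P\{T_x>C(x+r)\}\le Ce^{-r}$ for $r\ge1$.*

The last result reduces the study of best replies to that of obedient play. It does not use A1–A3. Fix $\theta$, and let $P^\circ$ be the law of play when DM2 obeys for as long as the script runs and replies optimally if it halts.

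**Proposition 4.3** *Let $\Omega$ be an event on which the script does not halt, with $P^\circ(\Omega)\ge1-n^{-2}$. Call an obedient history* regular *if the conditional probability of $\Omega$ given that history is at least $1-1/n$. Suppose that at each regular history of length less than $n'$, obeying throughout gives DM2 a strictly larger expected future surplus than any strategy which disobeys at once. Then under every best reply, the expected total reward of DM1 is within $n-n'+1$ of its value under $P^\circ$.*

### 4.2 Proofs

We use the algorithm Exp3.P of Auer, Cesa-Bianchi, Freund and Schapire. Over $k$ stages with bandit feedback and adaptively chosen gains in $[0,1]$, the expected difference between the total gain of the best action in hindsight and the gain of the algorithm is at most $C\sqrt k$ [7, Theorem 3.4]. We also use the following consequence of A2 [16, Lemma 4.1]:

$$\min_iu_\theta(i,y)\le-c\|y-y_\theta\|,\qquad y\in\mathcal P(\mathcal J).\tag{4.1}$$

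A *block* with probing vector $\xi\in\mathbb R_+^{\mathcal I}$, where $\sum_i\xi_i=O(\ell)$, consists of $m$ stages. At each stage DM1 *probes* row $i$ with probability $\xi_i/m$, independently of the past. Otherwise he follows Exp3.P with gain $1-z_t^2$. At probing stages every action of Exp3.P is assigned gain zero.

**Lemma 4.1** *Let $\bar y$ be the empirical distribution of the actions of DM2 in a block. The expected surplus in the block is at most*
$$u_\theta(\xi,y_\theta)-cm\,E\|\bar y-y_\theta\|+C\sqrt m .$$

**Proof:** Imagine that at each stage a reward $\zeta_t(i)$ of DM2 is drawn for every row $i$. Let $\chi_t$ indicate a stage without probing, and let $\gamma=E\chi_t\ge1/2$. The guarantee of Exp3.P gives
$$E\sum_t\chi_tu_\theta(e_t)\le E\min_i\sum_t\chi_t(\zeta_t(i)-v(\theta))+C\sqrt m .$$
For each $i$ the sum on the right differs from $\gamma m\,u_\theta(i,\bar y)$ by a martingale with bounded increments. By (4.1) the right side is thus at most $-cmE\|\bar y-y_\theta\|+C\sqrt m$.

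The decision to probe is independent of $j_t$. The probes therefore contribute $Eu_\theta(\xi,\bar y)\le u_\theta(\xi,y_\theta)+C\ell E\|\bar y-y_\theta\|$. Since $\ell=o(m)$, the lemma follows. □

**Proof of Proposition 4.1:** If $k\le2m$, use Exp3.P alone. The argument just given bounds the rent by $C\sqrt k$.

For $k>2m$ the strategy has three phases. Let $\xi^\theta$ solve (3.1), let $x_\theta$ satisfy $A^2_\theta(x_\theta,j)\le v(\theta)$ for all $j$, and put $q_\theta(i,j,z)=y_\theta(j)\,p_{\theta,(i,j)}(z)$.

1. Play a block with $\xi_i=\sqrt\ell$ for all $i$. Let $\hat q(i,j,z)$ be the number of probes of $i$ which met $j$ and produced $z$, divided by $\sqrt\ell$. Choose $\hat\theta$ to minimize $\|\hat q-q_{\hat\theta}\|$.
2. Play a block with $\xi=\bar h(\hat\theta)\,\xi^{\hat\theta}$.
3. Compute likelihoods from the probes of phase 2 and the stages of phase 3. Discard $\theta'$ permanently once $\max_{\theta''}\Lambda(\theta'',\theta')\ge h(\theta')+\log\ell$. Among the surviving parameters with the lowest $v$, take one of maximal likelihood, say $\theta'$, and play $x_{\theta'}$. If none survives, play arbitrarily.

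Fix $\theta$ and a strategy of DM2. Let $\epsilon_1,\epsilon_2$ be the values of $E\|\bar y-y_\theta\|$ in the two blocks.

The difference $\hat q(i,j,z)-\bar y(j)p_{\theta,(i,j)}(z)$ is a martingale sum with variance at most $\ell^{-1/2}$. Hence
$$P\{q_{\hat\theta}\ne q_\theta\}\le C\,E\|\hat q-q_\theta\|\le C(\epsilon_1+\ell^{-1/4}).$$
The array $q_\theta$ determines $y_\theta$ and the distributions in the columns which $y_\theta$ uses. It therefore determines $v(\theta)$, $B(\theta)$ and the program (3.1). By Lemma 4.1, the expected surplus in the two blocks is at most

$$b(\theta)\bar h(\theta)-cm(\epsilon_1+\epsilon_2)+C\ell^{3/4}.\tag{4.2}$$

Let $\Lambda_0$ be the log-likelihood ratio at the start of phase 3. The difference $\Lambda_0(\theta,\theta')-I_{\theta,\theta'}(\xi,\bar y)$, with $\xi$ and $\bar y$ from phase 2, has second moment at most $C\ell$. Suppose that $v(\theta')<v(\theta)$. When $q_{\hat\theta}=q_\theta$ we have $I_{\theta,\theta'}(\xi,y_\theta)\ge h(\theta')$, by (3.1) if $\theta'\in\Theta_+$ and trivially otherwise. Thus

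$$E\big(h(\theta')-\Lambda_0(\theta,\theta')\big)^+\le C\ell(\epsilon_1+\epsilon_2)+C\ell^{3/4}.\tag{4.3}$$

By (2.3), $\theta$ is discarded with probability at most $|\Theta|e^{-h(\theta)}/\ell$. This accounts for the last term in the proposition. While $\theta$ survives, the parameter $\theta'$ in use has $v(\theta')\le v(\theta)$, and so

$$u_\theta(x_{\theta'},j)\le A^2_\theta(x_{\theta'},j)-A^2_{\theta'}(x_{\theta'},j)\le C\,I_{\theta,\theta'}(x_{\theta'},j).\tag{4.4}$$

The second inequality holds because there are finitely many cases, and zero divergence implies equal means. It remains to bound the expected sum of $I_{\theta,\theta'}(x_{\theta'},j_t)$ over the stages at which $\theta$ survives and $\theta'$ is in use.

Suppose that $v(\theta')<v(\theta)$. The process $\Lambda(\theta,\theta')$ is a submartingale with bounded increments, and the sum in question is part of its compensator. The parameter $\theta'$ is discarded by the time this process reaches $h(\theta')+\log\ell$. By optional stopping, the expected sum is at most the left side of (4.3) plus $\log\ell+C$.

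Suppose that $v(\theta')=v(\theta)$. Then $\theta'$ is in use only when $\Lambda(\theta,\theta')\le0$. At such a stage the positive supermartingale $e^{-\Lambda(\theta,\theta')/2}$ has conditional expected decrease at least $cI_{\theta,\theta'}(x_{\theta'},j_t)$. Its initial value is one, so the expected sum is at most $C$.

Add these bounds to (4.2). The terms $C\ell(\epsilon_1+\epsilon_2)$ are absorbed by $-cm(\epsilon_1+\epsilon_2)$, and the proposition follows. □

**Proof of Proposition 4.2:** In each cycle $\Lambda(\theta,\theta')$ has a bounded increment, whose conditional mean is at least some $c_0>0$ by A1. By Azuma's inequality, the probability that $\Lambda(\theta,\theta')\le c_0k/2$ after $k$ cycles is at most $e^{-ck}$. This proves (ii).

It also shows that the expected number of cycles with $\hat\theta\ne\theta$ is bounded. Every complete cycle with $\hat\theta=\theta$ has negative surplus, and cycles have bounded length. This proves (i). □

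**Proof of Proposition 4.3:** A best reply almost surely obeys at every regular history of length less than $n'$. By Doob's inequality, the $P^\circ$-probability of ever meeting an irregular history is at most $n\cdot n^{-2}$. The two plays can thus be coupled to coincide through stage $n'$ with probability at least $1-1/n$. □

## 5 The Optimal Strategy

For each $\theta$, let $D'(\theta)$ consist of $D(\theta)$ together with all parameters which do not agree with $\theta$ on $Z(\theta)$. Take a minimizer $\eta$ in (3.2). Add to it a large multiple of $\mu_\theta$ and, in the mixed case, a large weight on $e^-$. It remains a minimizer, and now

$$I_{\theta,\theta'}(\eta)\ge1\quad\forall\,\theta'\in D'(\theta),\qquad\quad u_\theta(\eta)\le0\ \text{ if $\theta$ is mixed}.\tag{5.1}$$

If $\theta$ is a corner parameter, then $B(\theta)\subset D'(\theta)$. Indeed, a parameter $\theta'\in B(\theta)$ which agrees with $\theta$ on $Z(\theta)$ has $u_{\theta'}=v(\theta)-v(\theta')>0$ there. For mixed $\theta$, fix $\beta>0$ such that $\beta u_\theta(e^-)+(1-\beta)u_\theta(e^+)>0$.

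**Strategy $\sigma^*$.** In the first $\lceil\log_2|\Theta|\rceil$ stages DM1 plays a fixed row. He reads the actions of DM2 as a *report* $\theta$, by means of a fixed map onto $\Theta$. He then follows this script.

1. *Admission.* Run an examination until its own log-likelihood ratios $\Lambda(\theta,\theta')$, $\theta'\neq\theta$, are all at least $\sqrt\ell$.
2. *Verification.* Run a fixed schedule of $\lfloor\ell\rfloor$ rounds, such that after $k$ rounds each cell $e$ has been played $\lfloor k\eta_e\rfloor$ times. Then run an examination until $\Lambda_t(\theta,\theta')\ge\ell$ for all $\theta'\in D'(\theta)$. Here $\Lambda_t$ is computed from the stages of step 2 up to time $t$; it is zero before this step and constant after it.
3. *Deposit* (only if $\theta$ is mixed). Prescribe $e^-$ for $\lfloor\beta n\rfloor$ stages. Then run a new examination as in step 1.
4. *Settlement.* If $\theta$ is slack, prescribe $e^+$ to the end. Otherwise prescribe a run of $e^-$ followed by a final run of $e^+$, with lengths specified below.

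The script halts if the examinations together take more than $\ell^2$ stages.

For $\theta'\in\Theta_+$ let $h_t(\theta')$ be the point of $[0,\ell]$ nearest to $\ell-\Lambda_t(\theta,\theta')$. Let $h_t=0$ outside $\Theta_+$. If the script halts or is disobeyed, DM1 uses the threat $\pi(k,h_t)$, where $t$ is the last obeyed stage and $k$ is the number of stages left.

To specify the settlement, let $U_t$ be the sum of $u_\theta(e_k)$ from the start of the script to time $t$. Let $T$ be the last stage before step 4, and put

$$G=\ell^{4/5}+\max_{t\le T}\big\{U_t+b(\theta)\bar h_t(\theta)\big\},\tag{5.2}$$

where the maximum includes the start of the script. The final run of $e^+$ is the shortest one for which $U_n\ge G$. Such a run exists, because $G\le C\ell^2$ and by the choice of $\beta$. It gives $U_n\le G+2$. In the corner case its length is at most $C\ell^2$.

By (5.2), DM2 is always owed slightly more than he could extract from the threat.

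**Theorem 5.1** *The strategy $\sigma^*$ is asymptotically optimal. More precisely, for every $\theta\in\Theta$,*
$$L_n^{\sigma^*}(\theta)\le\kappa(\theta)\log n+C(\log n)^{4/5}.$$

We first evaluate truthful and obedient play, and then show that best replies behave in this way. The reporting stages change all totals by at most $C$, and we omit them. Let $\Omega$ be the event that the script does not halt.

**Lemma 5.1** *Suppose that the true parameter $\theta$ is reported. Then $P^\circ(\Omega)\ge1-n^{-2}$, and the loss of DM1 under $P^\circ$ is at most $\kappa(\theta)\ell+C\ell^{4/5}$.*

**Proof:** Let $X$ be the total number of examination stages. Let $Y$ be the largest deviation of any $\Lambda_t(\theta,\theta')$ from its mean during the fixed schedule. Then $Y\le C\ell$, and $EY\le C\sqrt\ell$ by Doob's inequality. By (5.1), the examination in step 2 has to make up a shortfall of at most $Y+C$. Proposition 4.2(ii) now gives
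$$EX\le C\sqrt\ell,\qquad P^\circ(\Omega^c)\le Ce^{-c\ell^2}\le n^{-2}.$$
The cells $e^-$ and $e^+$ have no waste. The expected total waste is therefore at most $d_\theta(\eta)\ell+C\sqrt\ell$. By (2.1) this proves the lemma for slack $\theta$.

Let $\theta\in\Theta_+$, and put $r=\max\{b(\theta),u_\theta(\eta)\}$. Consider $t\le T$, and let $k$ be the number of rounds of the schedule completed by time $t$. The deposit only lowers $U_t$, so
$$U_t\le k\,u_\theta(\eta)+X+C .$$
In the mixed case $u_\theta(\eta)\le0$ and $\bar h_t(\theta)\le\ell$. In the corner case, (5.1) and $B(\theta)\subset D'(\theta)$ give $\bar h_t(\theta)\le\ell-k+C(1+X+Y)$. In both cases
$$U_t+b(\theta)\bar h_t(\theta)\le r\ell+C(1+X+Y).$$
On $\Omega$ the total surplus is at most $G+2$. Its expectation is thus at most $r\ell+C\ell^{4/5}$. Now use (2.1) and $\kappa(\theta)=d_\theta(\eta)+\lambda(\theta)r$. □

**Lemma 5.2** *Every best reply reports the true parameter.*

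**Proof:** Let $\theta'$ be the true parameter. By Lemma 5.1 and (5.2), truthful and obedient play gives an expected surplus of at least

$$cn\ \ \text{ if $\theta'$ is slack},\qquad\quad b(\theta')\ell+\ell^{4/5}-C\ \ \text{ if }\theta'\in\Theta_+ .\tag{5.3}$$

Suppose instead that DM2 reports $\theta\ne\theta'$, and continues with any pure strategy. By Proposition 4.2(i), step 1 gives him at most $C$. By (2.3), he completes it with probability at most $e^{-\sqrt\ell}$.

If $\theta'$ is slack, the later steps give at most $ne^{-\sqrt\ell}$, and the threat gives at most $C\ell+Cn/\ell$. The total is $o(n)$, which is less than (5.3).

Let $\theta'\in\Theta_+$, and let $S$ be the last obeyed stage. We have
$$n\,e^{-h_S(\theta')}\le1+e^{\Lambda_S(\theta,\theta')},$$
and the right side has mean two. By Proposition 4.1, the stage of disobedience and the threat together give at most $b(\theta')\ell+C\ell^{3/4}$ in expectation. The schedule and the later examinations give at most $C\ell^2e^{-\sqrt\ell}\le C$. For the deposit and the settlement there are three cases.

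(a) *$\theta'\in D'(\theta)$.* By (2.3), step 2 is completed with probability at most $1/n$. The contribution is at most one.

(b) *$\theta'\notin D'(\theta)$, and $\theta$ is slack or corner.* Then $u_{\theta'}$ is constant on $Z(\theta)$. This constant is nonpositive, since $\theta'\notin D(\theta)$. Only the final run in the corner case can have positive surplus, and it contributes at most $C\ell^2e^{-\sqrt\ell}$.

(c) *$\theta'\notin D'(\theta)$, and $\theta$ is mixed.* Then $u_{\theta'}$ is not constant on $Z(\theta)$, and $\theta'\notin D(\theta)$ forces $u_{\theta'}(e^-)<0$. A partial deposit has nonpositive surplus. A complete deposit costs at least $cn$, after which the settlement is reached with conditional probability at most $e^{-\sqrt\ell}$. The contribution is nonpositive.

A false report thus yields at most $b(\theta')\ell+C\ell^{3/4}$. This falls short of (5.3) by an amount which tends to infinity. □

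**Lemma 5.3** *After a true report $\theta$, the hypothesis of Proposition 4.3 holds with $n'=n-\lceil\ell^{4/5}\rceil$.*

**Proof:** Consider a regular history of length $t<n'$.

Suppose first that $\theta\in\Theta_+$ and that stage $t+1$ is not in the final run of $e^+$. On $\Omega$ the future surplus is
$$U_n-U_t\ge G-U_t\ge b(\theta)\bar h_t(\theta)+\ell^{4/5}.$$
For $t\le T$ this is (5.2). For $t>T$ it holds because $U_t\le U_T$ and $h_t=h_T$. By regularity, the conditional expected future surplus is at least this bound minus $C$. Since $h_t(\theta)=\ell$, Proposition 4.1 shows that disobeying yields at most $b(\theta)\bar h_t(\theta)+C\ell^{3/4}$, which is smaller.

In the remaining cases either $\theta$ is slack or stage $t+1$ is in the final run. Obeying then yields at least $c(n-t)-C$. Disobeying yields at most $C\ell^{3/4}$ if $n-t\le2m$, and at most $C\ell+C(n-t)/\ell$ otherwise. Each bound is smaller than the yield of obeying, since $n-t\ge\ell^{4/5}$ and $\ell=o(m)$. □

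**Proof of Theorem 5.1:** By Lemma 5.2 the report is true. By Lemma 5.3 and Proposition 4.3, the loss under any best reply exceeds the loss under $P^\circ$ by at most $\ell^{4/5}+C$. Lemma 5.1 gives the stated bound. In particular $\sigma^*$ is uniformly good, and Theorem 3.1 supplies the matching lower bound. □

## 6 Unknown Games

We now drop A1–A3, and let $\Theta$ consist of *all* families of distributions on $[0,1]^2$ indexed by the cells. In this section constants may depend on $\theta$.

The rent is the worst-case relative loss in the zero-sum game where DM1 receives $1-z^2$. The hypothesis of the next theorem is thus a statement about zero-sum games only.

**Theorem 6.1** *Let $g_n=o(n)$ be nondecreasing, with $g_n/\log n\to\infty$. Suppose that there are $k$-stage strategies $\pi_k$ such that $R_k^{\pi_k}(\theta)=o(g_k)$ for every $\theta$. Then there is a strategy $\sigma$ such that*
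$$L_n^\sigma(\theta)=O(g_n)\qquad\text{for every $\theta$ with }\max_eu_\theta(e)>0 .$$

Zhang [19] considers arbitrary finite zero-sum games with bandit feedback and observed actions. He gives a strategy whose Nash regret against adaptive opponents is polylogarithmic in the horizon, with a constant depending on the game. Taking it as $\pi_k$ yields the following.

**Corollary 6.1** *There is a strategy whose relative loss is polylogarithmic in $n$ in every general-sum game which has a cell of positive surplus.*

The condition on the surplus cannot simply be dropped. If $A^2_\theta$ is constant, every strategy is a best reply, and even an informed DM1 may be unable to approach $s(\theta)$. Also, no strategy has loss $o(\log n)$ in all the games of the corollary, by Theorem 3.1 applied to the example of Section 3.

The proof needs two preparations. The first describes the solution of (1.1) in terms of $w=(A^1_\theta,A^2_\theta)$. A *description* of $w$ is a tuple $(e^-,e^+,e^*,f)$ with these properties:

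* $e^*$ maximizes $A^2_\theta$.
* $f$ is a rational function which is regular at $A^2_\theta$.
* The distribution $\mu$ with weight $\alpha=f(A^2_\theta)$ on $e^-$ and weight $1-\alpha$ on $e^+$ solves (1.1).
* Either $f\equiv0$, or else $u_\theta(e^-)<0<u_\theta(e^+)$ and $u_\theta(\mu)=0$. In the latter case $0<\alpha<1$.

**Lemma 6.1** *There are finitely many polynomials whose signs at $w$ determine a description of $w$.*

**Proof:** An extreme point of the feasible set in (1.1) is either a single cell, or a mixture with zero surplus of two cells whose surpluses have opposite signs. In the second case
$$\alpha=\frac{A^2_\theta(e^+)-v(\theta)}{A^2_\theta(e^+)-A^2_\theta(e^-)} .$$
By the theorem of Shapley and Snow [14], $A^2_\theta$ has a square submatrix whose cofactors have a nonzero sum, and such that $v(\theta)$ is its determinant divided by that sum. So every $w$ has a description from a fixed finite list.

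By the Tarski–Seidenberg theorem, the set of $w$ which admit a given description is semialgebraic. The signs of the polynomials defining these sets determine the first valid description in the list. □

The second preparation bounds the usual unbiased estimate of a power of a mean. Inequalities of this kind appear in [9].

**Lemma 6.2** *Let $x_1,\dots,x_m\in[-1,1]$ satisfy $|\sum_k x_k|\le2\rho m$. Let $V_r$ be the average of the products $x_{k_1}\cdots x_{k_r}$ over $k_1<\dots<k_r$. Then $|V_r|\le(9\rho)^r$ for $1\le r\le\min\{m,4\rho^2m\}$.*

**Proof:** For complex $\zeta$ and real $x$ we have $|1+\zeta x|^2\le\exp(2x\operatorname{Re}\zeta+|\zeta|^2x^2)$. On the circle $|\zeta|=r/(2\rho m)$ this gives
$$\Big|\prod_k(1+\zeta x_k)\Big|\le\exp\Big(r+\frac{r^2}{8\rho^2m}\Big)\le e^{3r/2}.$$
The coefficient of $\zeta^r$ in the product is $\binom mrV_r$. Cauchy's estimate and $\binom mr\ge(m/r)^r$ give $|V_r|\le(2e^{3/2}\rho)^r$. □

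**Proof of Theorem 6.1:** In this proof let
$$m=\lceil\sqrt{g_n\ell}\,\rceil,\qquad\rho=(\ell/m)^{1/4},\qquad n_0=n-2m|\mathcal E|-\lceil g_n\rceil .$$
Then $m=o(g_n)$, $\rho\to0$ and $m\rho^2/\ell\to\infty$. DM1 uses the following script. His threat is $\pi_k$ when $k$ stages remain.

1. *First sample.* Prescribe each cell $m$ times, and form the empirical means $\hat w=(\hat A^1,\hat A^2)$. For each polynomial $Q$ of Lemma 6.1, declare its sign to be zero if $|Q(\hat w)|\le\sqrt\rho$, and to be the sign of $Q(\hat w)$ otherwise. Take the corresponding description, and put $\alpha_0=f(\hat A^2)$. Halt if any of this is undefined, or if $\alpha_0\notin[0,1]$.
2. *Deposit.* Prescribe $e^-$ for $\lfloor n_0\alpha_0/2\rfloor$ stages.
3. *Second sample.* Prescribe each cell $m$ more times. Let $V_{e,r}$ be the statistic of Lemma 6.2 for the numbers $z^2_t-\hat A^2(e)$ observed in cell $e$ during this step, with $V_{e,0}=1$. Let $f_\nu$ be the Taylor coefficients of $f$ at $\hat A^2$. Put
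$$\tilde\alpha=\sum_{|\nu|\le\ell}f_\nu\prod_eV_{e,\nu_e},$$
and let $\hat\alpha$ be the point of $[\alpha_0/2,1]$ nearest to $\tilde\alpha$.
4. *Settlement.* Prescribe $e^-$ until it has been played $\lfloor n_0\hat\alpha\rfloor$ times in steps 2 and 4 together. Then prescribe $e^+$ for $n_0-\lfloor n_0\hat\alpha\rfloor$ stages.
5. *Bonus.* Prescribe $e^*$ for the last $\lceil g_n\rceil$ stages.

Fix $\theta$ with $\max_e u_\theta(e)>0$. Let $\Omega_1$ be the event that all empirical means of step 1 are within $\rho$ of the true means. Let $\Omega$ be the event that this holds in both steps 1 and 3. Polynomials are Lipschitz on the unit cube, so for large $n$ the declared signs are correct on $\Omega_1$. The description is then valid, $|\alpha_0-\alpha|\le C\rho$, and the script does not halt. By Hoeffding's inequality $P^\circ(\Omega^c)\le Ce^{-2m\rho^2}$, which decays faster than any power of $n$.

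*The estimate.* We claim that

$$|\hat\alpha-\alpha|\le C\rho\ \text{ on }\Omega,\qquad\quad\big|E^\circ(\hat\alpha\mid\text{step 1})-\alpha\big|\le C/n\ \text{ on }\Omega_1.\tag{6.1}$$

This is trivial if $f\equiv0$. Otherwise $f$ is holomorphic and bounded on a fixed polydisc about $A^2_\theta$. Hence on $\Omega_1$ we have $\sum_{|\nu|=r}|f_\nu|\le C^{r+1}$ for all $r$.

On $\Omega$, Lemma 6.2 gives
$$|\tilde\alpha-\alpha_0|\le\sum_{r\ge1}C^{r+1}(9\rho)^r=O(\rho).$$
Thus $\hat\alpha=\tilde\alpha$ on $\Omega$, and the first part of (6.1) follows.

Given step 1, the second samples in different cells are independent, and $V_{e,r}$ has mean $(A^2_\theta(e)-\hat A^2(e))^r$. The conditional mean of $\tilde\alpha$ is therefore the Taylor polynomial of $f$ evaluated at $A^2_\theta$. On $\Omega_1$ it differs from $\alpha$ by at most $\sum_{r>\ell}C^{r+1}\rho^r\le1/n$.

Finally $|V_{e,r}|\le1$, so $|\tilde\alpha|\le n^C$ on $\Omega_1$. The conditional probability of $\Omega^c$ decays faster than any power of $n$. Replacing $\tilde\alpha$ by $\hat\alpha$ thus changes the conditional mean by at most $1/n$. This proves (6.1).

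*The loss under obedience.* By (6.1), the expected reward of DM1 in steps 2 and 4 is $n_0s(\theta)+O(1)$. His loss under $P^\circ$ is therefore $O(m+g_n)=O(g_n)$.

*The incentives.* Consider a regular history which precedes step 5. We show that the remaining stages of steps 2 and 4 have conditional expected surplus at least $-C$. If $f\equiv0$ this is clear, since these stages use only $e^+$ and $u_\theta(e^+)\ge0$. Assume then that $0<\alpha<1$.

Suppose that the second sample has not begun. Since $u_\theta(\mu)=0$, regularity and the second part of (6.1) show that steps 2 and 4 together have conditional expected surplus $O(1)$. Any stages of step 2 already played had negative surplus, so the assertion holds.

Suppose that the second sample has begun. On $\Omega$, steps 2 and 4 together have surplus at least $-C\rho n$, while step 2 had surplus at most $-cn$. So step 4 has nonnegative surplus. Its negative terms come first, and hence every tail of it has nonnegative surplus. The assertion follows by regularity.

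Adding the samples and the bonus, we find that obeying yields at least $u_\theta(e^*)g_n-Cm$. Disobeying yields at most $1+\max_{k\le n}R_k^{\pi_k}(\theta)=o(g_n)$, which is smaller for large $n$. Proposition 4.3 applies with $n'=n-\lceil g_n\rceil$, and gives $L_n^\sigma(\theta)=O(g_n)$. □

**Remark 6.1:** All our guarantees concern expected rewards, exact best replies and a known horizon. The zero-sum strategy of [16] needs no horizon, and has bounded loss when its constant vanishes; Theorem 5.1 gives only $o(\log n)$ in that case. The constant in Theorem 6.1 is not uniform in $\theta$, and we have not determined the exact coefficient of $\log n$ for unknown games.

## References

[1] R. Agrawal, D. Teneketzis and V. Anantharam, "Asymptotically efficient adaptive allocation schemes for controlled i.i.d. processes: Finite parameter space," *IEEE Trans. Automat. Control* **34**, pp. 258–267, 1989.

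[2] K. Amin, A. Rostamizadeh and U. Syed, "Learning prices for repeated auctions with strategic buyers," *Advances in Neural Information Processing Systems*, 2013.

[3] N. Ananthakrishnan, N. Haghtalab, C. Podimata and K. Yang, "Is knowledge power? On the (im)possibility of learning from strategic interactions," *Advances in Neural Information Processing Systems*, 2024.

[4] E. R. Arunachaleswaran, N. Collina and J. Schneider, "Learning to play against unknown opponents," arXiv:2412.18297.

[5] G. S. Becker and G. J. Stigler, "Law enforcement, malfeasance, and compensation of enforcers," *J. Legal Studies* **3**, pp. 1–18, 1974.

[6] R. I. Brafman and M. Tennenholtz, "Efficient learning equilibrium," *Artificial Intelligence* **159**, pp. 27–47, 2004.

[7] S. Bubeck and N. Cesa-Bianchi, "Regret analysis of stochastic and nonstochastic multi-armed bandit problems," *Found. Trends Mach. Learn.* **5**, pp. 1–122, 2012.

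[8] N. Collina, E. R. Arunachaleswaran and M. Kearns, "Efficient Stackelberg strategies for finitely repeated games," arXiv:2207.04192.

[9] P. Gopalan and A. Yehudayoff, "Concentration for limited independence via inequalities for the elementary symmetric polynomials," *Theory of Computing* **16**, 2020.

[10] N. Haghtalab, T. Lykouris, S. Nietert and A. Wei, "Learning in Stackelberg games with non-myopic agents," *Proc. ACM Conf. on Economics and Computation*, 2022.

[11] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. in Appl. Math.* **6**, pp. 4–22, 1985.

[12] A. Maiti, K. Jamieson and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[13] M. H. Riordan and D. E. M. Sappington, "Optimal contracts with public ex post information," *J. Econom. Theory* **45**, pp. 189–199, 1988.

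[14] L. S. Shapley and R. N. Snow, "Basic solutions of discrete games," in *Contributions to the Theory of Games*, Vol. 1, Princeton Univ. Press, pp. 27–35, 1950.

[15] N. Shimkin, "Asymptotically efficient adaptive strategies in repeated games, Part I: Certainty equivalence strategies," IMA Preprint Series no. 1092, 1992.

[16] N. Shimkin and A. Shwartz, "Asymptotically efficient adaptive strategies in repeated games, Part II: Asymptotic optimality," IMA Preprint Series no. 1121, 1993.

[17] A. Tossou, C. Dimitrakakis, J. Rzepecki and K. Hofmann, "A novel individually rational objective in multi-agent multi-armed bandits: Algorithms and regret bounds," *Proc. AAMAS*, 2020.

[18] T. Wiseman, "A partial folk theorem for games with unknown payoff distributions," *Econometrica* **73**, pp. 629–645, 2005.

[19] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812, 2026.

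[20] S. Zuo and P. Tang, "Optimal machine strategies to commit to in two-person repeated games," *Proc. AAAI*, 2015.
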